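# Sandwiching Is Cheaper than Multi-accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gopalan, Reingold, Sharan and Wieder proposed sandwiching bounds as an accuracy guarantee for importance weights, relative to a class $\mathcal C$ of tests. They showed that multi-accuracy is too weak to give these bounds, and derived them from multi-calibration. We ask how many tests a weight function must evaluate to satisfy the bounds themselves. Multi-accuracy with error $\epsilon$ can require $\Omega(1/\epsilon^2)$ tests, and the known constructions inherit this cost.

We show that for bounded density ratios the answer for sandwiching is $\tilde\Theta(1/\epsilon)$. Weights of this size can be learned from samples with $\tilde O(1/\epsilon)$ calls to an empirical risk minimizer for $\mathcal C$, even though the upper sandwiching bound cannot be estimated from samples. The algorithm also works for arbitrary pairs of distributions, with the lower sandwiching bound capped at a chosen level.

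## 1 Introduction

Suppose an analyst has samples from a prior distribution $P$ and a target distribution $R$, and wants to score each point by how overrepresented it is under $R$. The ideal score is the importance weight $w^*(x)=R(x)/P(x)$, which in general cannot be learned pointwise. Gopalan, Reingold, Sharan and Wieder [GRSW21] instead ask that the learned weights $w$ satisfy the **sandwiching bounds**

$$
\frac{R(C)}{P(C)}\;\le\;\mathbb E_{R|_C}[w]\;\le\;\mathbb E_{R|_C}[w^*] \tag{1}
$$

for every set $C$ in a class $\mathcal C$ of tests. The first inequality is *completeness*: overrepresented sets receive high scores. The second is *soundness*: no set is scored higher than the truth would score it.

The class may be huge, so the analyst wants to score a point by evaluating only a few of its tests. How few will do?

### 1.1 The Cost of Multi-accuracy

Weights are $\epsilon$-*multi-accurate* if $|\mathbb E_P[1_Cw]-R(C)|\le\epsilon$ for every $C\in\mathcal C$. It is shown in [GRSW21] that multi-accuracy does not imply (1), while the stronger notion of multi-calibration does. Gopalan, Kim, Singhal and Zhao [GKSZ22], working in the supervised setting, weakened the hypothesis to degree-2 multi-calibration. For bounded $w^*$, their boosting argument gives (1) up to error $\epsilon/R(C)$ with $O(1/\epsilon^2)$ tests. This is the best earlier bound that we know.

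Both routes produce multi-accurate weights, and multi-accuracy alone can require $\Omega(1/\epsilon^2)$ tests. No improvement to multi-calibration algorithms can therefore lower the exponent.

### 1.2 Using the Slack in the Bounds

Multi-accuracy asks for an equality, whereas (1) allows an interval of length $\mathrm{Var}_{P|_C}[w^*]/\mathbb E_{P|_C}[w^*]$. Informally, multi-accuracy is expensive when many tests each carry a little independent information about $w^*$. In that case $w^*$ has large variance, and the interval is wide. We exploit this to show that $\tilde O(1/\epsilon)$ tests suffice.

That argument needs to know when soundness fails. A learner cannot know this, since the pseudorandom example of [GRSW21] shows that $\mathbb E_{R|_C}[w^*]$ cannot be estimated efficiently. What a learner can do is exhibit a *certificate* $u$ and use

$$
\mathbb E_R[1_Cw^*]\;\ge\;2\,\mathbb E_R[1_Cu]-\mathbb E_P[1_Cu^2]. \tag{2}
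$$

Degree-2 multi-calibration amounts to taking $u=w$. Our algorithm maintains a separate certificate that slowly follows the weights. In each round it selects the test with the largest violation accumulated over all rounds so far. This reduces the analysis to a game at a single point, in which the total loss over $T$ rounds is $O(\log^2T)$ instead of the usual $O(\sqrt T)$.

### 1.3 Summary of Our Contributions

1. We show that $O(\alpha^{-1}\log\alpha^{-1})$ tests suffice for unnormalized weights with error $\alpha\|w^*\|_2^2/R(C)$.
2. We give an algorithm that learns sandwiched weights with $\mathbb E_P[w]\le1$ from samples. When $w^*$ is bounded, it uses $\tilde O(1/\epsilon)$ tests and oracle calls, and the weights can be rescaled to define a probability distribution.
3. We prove that $\Omega(1/\epsilon)$ tests are necessary, even when all tests have constant probability and $w^*\in[1/2,3/2]$.

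### Outline of this Paper

Section 2 gives definitions and states the main theorem. Section 3 proves the existence result. Section 4 analyzes the one-point game, and Section 5 builds the algorithm from it. Section 6 discusses related work. Appendix A proves the lower bounds, and Appendix B proves a routine generalization bound.

## 2 Sandwiched Weights and Their Size

The domain $\mathcal X$ is finite, and none of our bounds depends on its size. Weights are nonnegative. We allow $w^*(x)=\infty$, and ignore points outside both supports. For finite $w^*$ we write $\|w^*\|_2^2=\mathbb E_P[(w^*)^2]$. We write $a_+=\max\{a,0\}$.

**Definition 2.1.** The weights $w$ are *$(\epsilon,B)$-sandwiched* if for every $C\in\mathcal C$ with $R(C)>0$,

$$
\min\Big\{\frac{R(C)}{P(C)},B\Big\}-\frac{\epsilon}{R(C)}\;\le\;\mathbb E_{R|_C}[w]\;\le\;\mathbb E_{R|_C}[w^*]+\frac{\epsilon}{R(C)}.
$$

They are *$\epsilon$-sandwiched* if this holds with $B=\infty$. They *use $k$ tests* if $w(x)$ is a function of $1_{C_1}(x),\dots,1_{C_k}(x)$ for some $C_1,\dots,C_k\in\mathcal C$.

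The cap $B$ has no effect when $w^*\le B$, and it never affects a set with $P(C)\ge1/B$.

**Definition 2.2.** An *ERM oracle* for $\mathcal C$ takes finitely many points with real values and returns a set in $\mathcal C$ that maximizes the total value of the points it contains.

Our main result is the following.

**Theorem 2.3.** *Let $\mathcal C$ have VC dimension $d\ge 1$, let $B\ge1$, and let $\epsilon,\delta\in(0,1/2]$. There is an algorithm that, for arbitrary $P$ and $R$, draws $\tilde O(dB^6/\epsilon^3+B^4\log(1/\delta)/\epsilon^2)$ samples from each and makes*

$$
O\Big(\frac{B^2}{\epsilon}\log^4\frac B\epsilon\Big)
$$

*ERM calls. It returns weights $w:\mathcal X\to[0,3B]$ that use $O(B^2\epsilon^{-1}\log^3(B/\epsilon))$ tests. With probability at least $1-\delta$, they are $(\epsilon,B)$-sandwiched and satisfy*

$$
\mathbb E_P[\min\{w^*,B\}]-\epsilon/B\;\le\;\mathbb E_P[w]\;\le\;1.
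$$

If $w^*\le B$, dividing by $\mathbb E_P[w]$ changes each weight by $O(\epsilon)$. This gives $O(\epsilon)$-sandwiched weights of the same size for which $w\cdot P$ is a probability distribution.

The next theorem, proved in Appendix A, shows that the exponent of $\epsilon$ is optimal and is out of reach for multi-accurate weights. Its second part is a known type of bound [Zha11], included for comparison.

**Theorem 2.4.** *Let $0<\epsilon\le1/64$. Among instances with $w^*\in[1/2,3/2]$ and $P(C)=1/2$ for all $C\in\mathcal C$:*

1. *there is one where all $\epsilon$-sandwiched weights use at least $\lfloor1/(32\epsilon)\rfloor$ tests;*
2. *there is one where all $\epsilon$-multi-accurate weights use at least $1/(48\epsilon^2)-2$ tests.*

These are also lower bounds on oracle calls, for any algorithm whose weights are a function of the sets its oracle returned.

## 3 Few Tests Suffice for Sandwiching

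In this section we assume full knowledge of $w^*$ and do not normalize the weights. Later sections do not depend on it.

**Theorem 3.1.** *Let $w^*$ be finite and $\alpha\in(0,1/2]$. For every class $\mathcal C$ there are $\alpha\|w^*\|_2^2$-sandwiched weights that use $O(\alpha^{-1}\log\alpha^{-1})$ tests.*

*Proof.* Define

$$
k_0=1,\qquad \theta_i=2\big(\sqrt{k_i}-\sqrt{k_i-1}\big),\qquad \sqrt{k_{i+1}}=\sqrt{k_i}+\theta_i/2.
$$

Squaring gives $k_{i+1}=k_i+1+\theta_i^2/2$. Hence $k_i\ge i+1$ and $\theta_i^2\le4/(i+1)$. It follows that $k_i-i\le3+2\ln T$ for $i\le T$.

Maintain functions $M$ and $D$ on $\mathcal X$, both initially zero, and let

$$
w(x)=\theta_{D(x)}\sqrt{M(x)}.
$$

Put $\epsilon=\alpha\|w^*\|_2^2$. While $w$ is not $\epsilon$-sandwiched, choose a violating set $C$ and update as follows.

- If completeness fails, let $\mu=R(C)/P(C)$. The failure says that $\mathbb E_P[1_C((2\mu-w)w^*-\mu^2)]>\epsilon$. Add $\mu^2$ to $M$ on $C$.
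- If soundness fails, then $\mathbb E_P[1_C(ww^*-(w^*)^2)]>\epsilon$. Add $1$ to $D$ on $C$.

Summing these inequalities over $T$ steps gives

$$
T\epsilon<\mathbb E_P\big[aw^*-D(w^*)^2-M\big],
$$

where $a(x)$ is the sum of the coefficients $2\mu-w(x)$ or $w(x)$ over the steps whose set contains $x$.

We claim that $a\le2\sqrt{Mk_D}$ throughout. A soundness step raises both sides by exactly $w$. For a completeness step, Cauchy–Schwarz gives

$$
2\sqrt{(M+\mu^2)k_D}\;\ge\;2\sqrt{M(k_D-1)}+2\mu\;=\;2\sqrt{Mk_D}+(2\mu-w).
$$

This proves the claim. Thus $aw^*\le M+k_D(w^*)^2$, and so $T\alpha<3+2\ln T$. The process stops within $O(\alpha^{-1}\log\alpha^{-1})$ steps. ∎

## 4 A Balancing Game

We now describe a $T$-round game that the algorithm will play at every point. The variable $z\ge0$ stands for the unknown true weight of the point, suitably rescaled. The state consists of an affine function $L_t(z)$, called the *ledger*, and a certificate $u_t\in[0,1]$. Initially $L_0=0$ and $u_0=0$.

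Let $K=2\cdot10^5$ and $H=K\ln(T+1)$. We have not optimized constants. Define

$$
\psi(y)=K\int_0^{|y|}\ln(1+Ts)\,ds.
$$

Then $\psi''(y)=K/(|y|+1/T)$. On $[-1,1]$ we have $0\le\psi\le H$ and $|\psi'|\le H$.

**The player.** In round $t$, the player computes three things.

1. An estimate $p_t=\arg\max_{z\in[0,1]}\{L_{t-1}(z)-\psi(z-u_{t-1})\}$, with *lag* $y_t=|p_t-u_{t-1}|$.
2. The certificate $u_t$, obtained by moving $u_{t-1}$ a distance $\min\{y_t,1/t\}$ towards $p_t$.
3. The weight $v_t=\min\{1,\,p_t+y_t/64\}$.

Let

$$
q_t(z)=t(z-u_t)^2-(t-1)(z-u_{t-1})^2,\qquad\text{so that}\qquad \frac1T\sum_{t=1}^Tq_t(z)=(z-u_T)^2. \tag{3}
$$

**The adversary.** Seeing these values, the adversary chooses an affine function $\ell_t$, and $L_t=L_{t-1}+\ell_t$. Two kinds of move are legal.

- A *raising move* satisfies $\ell_t(0)\le0$ and $\ell_t(v_t)\le0$. Its slope is at most $1$, and at most $0$ if $v_t=1$. The zero function is an example.
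- A *lowering move* has the form $\ell_t(z)=\phi\cdot(v_t-z)+q_t(z)-(z-v_t)^2$ with $\phi\in[0,32]$. The quadratic terms cancel.

**Theorem 4.1.** *Against every adversary, the slope and intercept of $L_T$ are both at most $\Delta_T:=(H+2)(2+\ln T)=O(\log^2T)$.*

The idea is that $q_t(p_t)$ is negative in proportion to the lag, even though the sum (3) is nonnegative. This gives the player a margin against lowering moves. The player spends part of it on choosing $v_t$ above $p_t$, which gives a margin against raising moves too. The first lemma quantifies these margins.

**Lemma 4.2.** *Every legal move has slope at most $4$, and at most $0$ if $p_t=1$. For $z\in[0,1]$,*

$$
\ell_t(z)\le\big(36|z-p_t|-y_t/64\big)_++1/t.
$$

*Proof.* Note that $p_t=1$ implies $v_t=1$. A raising move therefore meets the slope conditions. It is also at most $(z-v_t)_+$, which for $z\le1$ equals $(z-p_t-y_t/64)_+$.

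For a lowering move, let $\hat u=u_{t-1}+t(u_t-u_{t-1})\in[-1,2]$. Then $q_t(z)$ equals $z^2-2\hat uz$ plus a constant, so the move has slope $2v_t-2\hat u-\phi\le4$. If $p_t=1$, then $\hat u=u_{t-1}+\min\{t(1-u_{t-1}),1\}\ge1$, and the slope is at most $0$.

Next we show that $q_t(p_t)\le1/t-y_t$. If $y_t\le1/t$, then $u_t=p_t$ and $q_t(p_t)\le0$. Otherwise,

$$
q_t(p_t)=t(y_t-1/t)^2-(t-1)y_t^2=y_t^2-2y_t+1/t\le1/t-y_t.
$$

Since $q_t$ is $4$-Lipschitz on $[0,1]$,

$$
\ell_t(z)\le32\big(|z-p_t|+y_t/64\big)+4|z-p_t|+1/t-y_t=36|z-p_t|-y_t/2+1/t. \qquad ∎
$$

**Lemma 4.3.** *For real $r,r'$, let $D(r',r)=\psi(r')-\psi(r)-\psi'(r)(r'-r)$. Then*

$$
\big(36|r'-r|-|r|/64\big)_+\le D(r',r)+1/T.
$$

*Proof.* Let $s=|r'-r|$ and $a=|r|+1/T$. The formula for $\psi''$ gives $D(r',r)\ge Ks^2/(2(a+s))$. If $36s\le a/64$, the left side of the claim is at most $1/T$. Otherwise $a<2304s$, and $D(r',r)\ge Ks/4610\ge36s$. ∎

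*Proof of Theorem 4.1.* Let $\Phi_t=\max_{z\in[0,1]}\{L_t(z)-\psi(z-u_t)\}$, so that $\Phi_0=0$. First-order optimality of $p_t$ gives, for $z\in[0,1]$,

$$
L_{t-1}(z)-\psi(z-u_{t-1})\le\Phi_{t-1}-D(z-u_{t-1},\,p_t-u_{t-1}).
$$

By Lemmas 4.2 and 4.3,

$$
\ell_t(z)\le D(z-u_{t-1},\,p_t-u_{t-1})+2/t.
$$

Replacing $u_{t-1}$ by $u_t$ changes $\psi(z-u_{t-1})$ by at most $H/t$. Hence $\Phi_t\le\Phi_{t-1}+(H+2)/t$, and the intercept satisfies $L_T(0)\le\Phi_T+H\le\Delta_T$.

For the slope, suppose first that $p_t<1$. Optimality of $p_t$ then shows that $L_{t-1}$ has slope at most $\psi'(p_t-u_{t-1})\le H$, so $L_t$ has slope at most $H+4$. If $p_t=1$, the slope does not increase. By induction it never exceeds $H+4\le\Delta_T$. ∎

## 5 Algorithm for Sandwiching

Fix the parameters

$$
A=3B,\qquad \eta=\frac{\epsilon}{10A^2},\qquad J=\lceil\log_2(1/\eta)\rceil.
$$

Let $T$ be the least positive integer with $2\Delta_T\le\eta T$. Then $T=O(\eta^{-1}\log^2(1/\eta))$.

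We first work with any two explicitly given distributions $P,R$. These will later be empirical distributions. Let $\rho=R/A$. For a function $F(x,z)=a(x)z+b(x)$, define

$$
\langle F\rangle_C=\sum_{x\in C}\big(a(x)\rho(x)+b(x)P(x)\big),
$$

omitting the subscript when $C=\mathcal X$. For finite $w^*$, this equals $\mathbb E_P[1_C\,F(x,w^*(x)/A)]$. It is linear in $F$, and $F\le F'$ on $z\ge0$ implies $\langle F\rangle_C\le\langle F'\rangle_C$. One ERM call maximizes it over $C\in\mathcal C$.

### 5.1 A Single Pass

For $\mu\in(0,1/3]$ and $v\in[0,1]$, let

$$
U_\mu(v,z)=\big(3\mu-2\sqrt{\mu v}\big)z-\mu^2.
$$

This function will enforce completeness on sets whose rescaled ratio is $\mu$. It is affine in $\sqrt v$, which we use in Section 5.2. For $j\in[J]$, let $\nu_j=2^{-j}/3$, and let $m_j(v)$ be the point of $[\nu_j,2\nu_j]$ nearest to $v$.

A pass takes a function $h:\mathcal X\to[-1,1]$ as input. It uses the following types of move, each with a family of allowed sets.

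| Type $\tau$ | Allowed sets | Move $\ell_t^\tau$ |
|---|---|---|
| Complete$_j$, for $j\in[J]$ | $\mathcal C$ | $(\nu_j/m)^2\,U_m(v_t,z)$, where $m=m_j(v_t)$ |
| Fill | $\{\mathcal X\}$ | $1[v_t<1]\,(z-v_t)$ |
| Sound | $\mathcal C$ | lowering, with $\phi=v_t$ |
| Mass | $\{\mathcal X\}$ | lowering, with $\phi=32$ |
| Probe | $\{\mathcal X\}$ | lowering, with $\phi=16(1+h)$ |

Fill is clearly a raising move. So is Complete$_j$: we have $U_m(v,0)\le0$, and AM–GM gives $U_m(v,v)=3mv-2\sqrt m\,v^{3/2}-m^2\le0$. The slope of $U_m$ is at most $3m\le1$, and it is negative when $v=1$.

> **Algorithm 1: Pass$(h)$**
>
> Start a new game at every point. For $t=1,\dots,T$:
> 1. Compute $p_t,u_t,v_t$ at every point. For every type $\tau$, let $F_t^\tau=\sum_{s\le t}\ell_s^\tau$.
> 2. Find an allowed pair $(\tau_t,C_t)$ that maximizes $\langle F_t^\tau\rangle_C$.
> 3. Play the move $\ell_t^{\tau_t}$ at the points of $C_t$, and the zero move elsewhere.
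>
> Return $v_1,\dots,v_T$, their mean $\bar v$, and the certificate $u=u_T$.

The sum $F_t^\tau$ runs over all rounds up to $t$, whether or not $\tau$ was selected in them. Each round makes $J+1$ ERM calls.

**Lemma 5.1.** *Every allowed pair satisfies $\langle F_T^\tau\rangle_C\le\eta T$.*

*Proof.* Let $V_t$ be the maximum in Step 2, with $V_0=0$. Then

$$
V_t=\langle F_{t-1}^{\tau_t}\rangle_{C_t}+\langle\ell_t^{\tau_t}\rangle_{C_t}\le V_{t-1}+\langle L_t-L_{t-1}\rangle.
$$

Thus $V_T\le\langle L_T\rangle$. Both $\rho$ and $P$ have mass at most $1$, so Theorem 4.1 gives $\langle L_T\rangle\le2\Delta_T\le\eta T$. ∎

Given two passes, with weights $v'_t$ and $v_t$, define

$$
v^+=\frac1{2T}\sum_t(v'_t+v_t),\qquad v^-=\Big(\frac1{2T}\sum_t\big(\sqrt{v'_t}+\sqrt{v_t}\big)\Big)^2.
$$

Then $v^-\le v^+$. We show that every function between the two is sandwiched after rescaling.

**Lemma 5.2.** *Let $\kappa\ge\eta$. Let $P,R$ be any distributions under which both passes satisfy $\langle F_T^\tau\rangle_C\le\kappa T$ for all allowed pairs. If $v^-\le v\le v^+$, $C\in\mathcal C$, $R(C)>0$ and $\mu=\min\{\rho(C)/P(C),1/3\}$, then*

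$$
\mu\rho(C)-4\kappa\;\le\;\sum_{x\in C}\rho(x)v(x)\;\le\;\sum_{x\in C}\rho(x)\frac{w^*(x)}A+\kappa.
$$

*Moreover, $\mathbb E_P[v^+]\ge\mathbb E_P[\min\{w^*/A,1\}]-\kappa$.*

*Proof.* We start with the upper bound. The Sound move equals $z(v_t-z)+q_t(z)$. By (3), its average over a pass is $(\bar v-2u)z+u^2$. Since $2u\rho-u^2P\le\rho w^*/A$ at every point, the upper bound holds for $\bar v$. Averaging over the two passes gives it for $v^+$, and hence for $v$.

The lower bound is trivial if $\mu\le\eta$. Otherwise $\mu\in[\nu_j,2\nu_j]$ for some $j\in[J]$. The function $r\mapsto3/r-2\sqrt{v_t}/r^{3/2}$ increases for $r<v_t$ and decreases for $r>v_t$. On this interval it is therefore largest at $m_j(v_t)$. So for $z\ge0$,

$$
U_\mu(v_t,z)=\mu^2\Big(\Big(\frac3\mu-\frac{2\sqrt{v_t}}{\mu^{3/2}}\Big)z-1\Big)\le(\mu/\nu_j)^2\,\ell_t^{\mathrm{Complete}_j}(z).
$$

The left side averages to $U_\mu(v^-,z)$ over the two passes, so $\langle U_\mu(v^-,z)\rangle_C\le4\kappa$. Since $2\sqrt{\mu v^-}\le\mu+v$, we have $U_\mu(v^-,z)\ge(2\mu-v)z-\mu^2$. Hence

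$$
\sum_{x\in C}\rho(x)v(x)\ge2\mu\rho(C)-\mu^2P(C)-4\kappa\ge\mu\rho(C)-4\kappa.
$$

Finally, each Fill move satisfies $\langle\ell_t^{\mathrm{Fill}}\rangle\ge\sum_x\min\{\rho(x),P(x)\}-\mathbb E_P[v_t]$. Averaging gives the last claim. ∎

### 5.2 Normalizing the Weights

The mean $v^+$ may have too much mass. We show that this forces the certificate to predict $z$ better than the weights do. The Probe type of the next pass then either pushes the new weights away from the old ones, which makes $v^-$ small, or doubles the certificate's advantage.

**Lemma 5.3.** *Run $J+2$ passes. Give the first the input $h=0$, and give each later one the input $h=\bar v'-u'$, where primes refer to the preceding pass. Then some two consecutive passes have $\mathbb E_P[v^-]\le1/A+\eta$.*

*Proof.* For each pass define

$$
G(z)=\frac1T\sum_t(z-v_t)^2-(z-u)^2,\qquad g=\langle G\rangle+\eta,\qquad e=\langle\bar v-z\rangle=\mathbb E_P[\bar v]-\frac1A.
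$$

The function $G$ is affine, with slope $2(u-\bar v)\le2$ and intercept at most $1$. Hence $g\le4$. If $\phi$ does not depend on $t$, then by (3) the lowering moves average to $\phi\cdot(\bar v-z)-G$. Lemma 5.1, applied to Mass and Probe, therefore gives

$$
e\le g/32,\qquad e+\langle h\cdot(\bar v-z)\rangle\le g/16. \tag{4}
$$

Consider two consecutive passes. At each point, $v^+-v^-$ is the variance of the $2T$ square roots. Write this as half the mean squared difference over all pairs, and keep only the pairs from different passes. Since the weights lie in $[0,1]$,

$$
v^+-v^-\ge\frac1{4T^2}\sum_{s,t}\big(\sqrt{v_s}-\sqrt{v'_t}\big)^2\ge\frac1{16T^2}\sum_{s,t}(v_s-v'_t)^2\ge\frac{G'(\bar v)}{16}.
$$

The last step uses Jensen's inequality in $s$. Here $G'$ is the function $G$ of the earlier pass. Its slope is $-2h$, so $G'(z)=G'(\bar v)+2h\cdot(\bar v-z)$. By (4),

$$
g'-\eta=\langle G'\rangle\le16\,\mathbb E_P[v^+-v^-]+g/8-2e.
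$$

Let $e^-=\mathbb E_P[v^-]-1/A=(e'+e)/2-\mathbb E_P[v^+-v^-]$. The last display and (4) give

$$
e^-\le\frac{e'}2+\frac{3e}8+\frac g{128}-\frac{g'}{16}+\frac\eta{16}\le\frac{5g-12g'}{256}+\frac\eta{16}.
$$

We also have $e^-\le(e'+e)/2\le(g'+g)/64$.

Suppose $e^->\eta$. Then $g>\frac{12}5g'+48\eta$ and $g+g'>64\eta$. Whatever the sign of $g'$, it follows that $g>\max\{48\eta,2g'\}$. If this happened for all $J+1$ consecutive pairs, the last pass would have $g>48\eta\,2^J\ge48$. This contradicts $g\le4$. ∎

### 5.3 Learning from Samples

> **Algorithm 2: Sandwich$(P,R,\mathcal C,\epsilon,B)$**
>
> 1. Draw $n$ samples from each of $P$ and $R$. Let $\hat P,\hat R$ be the empirical distributions.
> 2. Run the passes of Lemma 5.3 on $\hat P,\hat R$. Choose two consecutive passes with $\mathbb E_{\hat P}[v^-]\le1/A+\eta$.
> 3. Let $v=\lambda v^++(1-\lambda)v^-$, for the largest $\lambda\in[0,1]$ such that $\mathbb E_{\hat P}[v]\le1/A+\eta$.
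> 4. Return $w=Av/(1+2A\eta)$.

The empirical distributions may have disjoint supports, which the lemmas above allow. There are $k=(J+2)T$ rounds in all, and we call the sequence of selected pairs the *transcript*. During training, the games are played only at sample points. To evaluate $w$ at a new point, we replay the transcript there. This takes at most $k$ tests and $O(k)$ elementary real operations.

The following bound is proved in Appendix B.

**Lemma 5.4.** *For some $n=\tilde O((dk+\log(1/\delta))/\eta^2)$, the following holds with probability at least $1-\delta$. For every transcript, each of the quantities $\langle F_T^\tau\rangle_C/T$ and $\mathbb E_P[v^\pm]$ is within $\eta$ of its empirical value.*

*Proof of Theorem 2.3.* The algorithm uses at most $k$ tests and $(J+1)k$ calls. Together with Lemma 5.4, this gives the stated complexity bounds.

Assume the event of Lemma 5.4. By Lemma 5.1 for $\hat P,\hat R$, Lemma 5.2 applies to the true distributions with $\kappa=2\eta$. We also have $Av-2A^2\eta\le w\le Av$. Multiplying the bounds of Lemma 5.2 by $A^2$ gives

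$$
R(C)\min\Big\{\frac{R(C)}{P(C)},B\Big\}-10A^2\eta\;\le\;\mathbb E_R[1_Cw]\;\le\;\mathbb E_R[1_Cw^*]+2A^2\eta.
$$

Since $10A^2\eta=\epsilon$, the weights are $(\epsilon,B)$-sandwiched.

Next, $\mathbb E_P[v]\le1/A+2\eta$, so $\mathbb E_P[w]\le1$. If $\lambda<1$, the constraint in Step 3 is tight and $A\,\mathbb E_P[v]\ge1$. If $\lambda=1$, the last claim of Lemma 5.2 applies. In both cases, $A\,\mathbb E_P[v]\ge\mathbb E_P[\min\{w^*,B\}]-2A\eta$. Therefore

$$
\mathbb E_P[w]=A\,\mathbb E_P[v]-2A\eta\,\mathbb E_P[w]\ge\mathbb E_P[\min\{w^*,B\}]-4A\eta,
$$

and $4A\eta\le\epsilon/B$. ∎

## 6 Other Related Work

Multi-accuracy and multi-calibration were introduced in [HKRR18]. The $O(1/\epsilon^2)$ bound for multi-accuracy is the regularity lemma of [TTV09], and [Zha11] determines the query complexity of the related dense model theorem. Sandwiching bounds for $\log w$ are derived from multi-calibration in [GNRSW22].

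The closest earlier bound of order $1/\epsilon$ is for multi-group loss minimization by decision lists [TH22, GKR22]. That guarantee does not imply ours. For example, if $R=P$, the constant weight $1+\sqrt\epsilon$ has excess squared loss $\epsilon$ but violates soundness by $\sqrt\epsilon$. In a similar spirit to our separation, [CGK+26] show that omniprediction, another consequence of multi-calibration, does not require multi-accuracy.

Several of our tools come from earlier work. Running an online learner at every point is a standard route to multi-calibration [DLLT23]. The induction in Lemma 5.1 is the be-the-leader argument of [KV05]. The regularizer $\psi$ is of the kind used in parameter-free online learning [JC22]. Theorem 3.1 is related to logarithmic regret on curved decision sets [HLGS17]. Inequality (2) is the variational bound for the $\chi^2$-divergence [NWJ10]. The Probe type adapts the idea of loss outcome indistinguishability [GHK+23].

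Some questions remain open. An ERM oracle is stronger than the weak agnostic learner of [GRSW21], and we do not know whether $\tilde O(1/\epsilon)$ weak-learner calls suffice. Our weights need not have the form $R(S)/P(S)$ on the cells of a partition, and we do not know whether weights of that form can be as small. Finally, Theorem 2.3 is quadratic in $B$, while our lower bound is linear.

## A Hard Instances

*Proof of Theorem 2.4.* Let $P$ be uniform on $\{\pm1\}^N$, and let $\mathcal C$ consist of the sets $C_i^\pm=\{x:x_i=\pm1\}$. Write $S=\sum_jx_j$. Weights that use fewer than $N$ tests ignore some coordinate $x_i$. In both parts we show that this is impossible.

**Sandwiching.** Let $N=\lfloor1/(32\epsilon)\rfloor\ge2$, $\beta=1/(4N)$ and $w^*=1+\beta S$. Then $8\epsilon\le\beta\le1/8$ and $w^*\in[3/4,5/4]$.

Suppose $w$ is $\epsilon$-sandwiched and ignores $x_i$. With $a=\mathbb E_R[w]$ and $b=\mathbb E_P[w]$, we have

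$$
\mathbb E_R[1_{C_i^\pm}w]=\frac{a\pm\beta b}2,\qquad \frac{R(C_i^+)^2}{P(C_i^+)}=\frac{(1+\beta)^2}2,\qquad \mathbb E_R[1_{C_i^-}w^*]=\frac{1-2\beta+N\beta^2}2.
$$

Completeness on $C_i^+$ and soundness on $C_i^-$ give

$$
a+\beta b\ge1+7\beta/4,\qquad a-\beta b\le1-3\beta/2.
$$

Subtracting gives $b\ge13/8$. But $w^*\ge3/4$ implies $a\ge3b/4$, so $a-\beta b\ge5b/8\ge65/64$. This contradicts the second inequality.

**Multi-accuracy.** Let $N$ be the largest odd integer below $1/(48\epsilon^2)$, and let $w^*=1+\frac12\operatorname{sign}(S)$. Since $\mathbb E_P[S^2]=N$ and $\mathbb E_P[S^4]\le3N^2$, Hölder's inequality gives $\mathbb E_P|S|\ge\sqrt{N/3}$. Hence

$$
R(C_i^+)-R(C_i^-)=\frac{\mathbb E_P|S|}{2N}\ge\frac1{2\sqrt{3N}}>2\epsilon.
$$

Weights that ignore $x_i$ give equal mass to $C_i^+$ and $C_i^-$, so they are not $\epsilon$-multi-accurate. ∎

The first bound holds at every scale. For $c\ge1$, multiply $P$ by $1/c$ and put the remaining mass on a new point that lies in no test and has $R$-probability zero. This multiplies $w^*$ and $\|w^*\|_2^2$ by $c$. Moreover, $cw$ is $c\epsilon$-sandwiched for the new instance exactly when $w$ is $\epsilon$-sandwiched for the old one. So Theorem 3.1 is tight up to its logarithm for arbitrarily large $\|w^*\|_2$, and $\Omega(B/\epsilon)$ tests can be necessary when $w^*\le B$, for every $B\ge5/4$.

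## B Additional Proofs

*Proof of Lemma 5.4.* We use a standard consequence of symmetrization and Massart's lemma [SB14, Chapter 26]. Suppose a class of functions bounded by a constant has at most $M$ distinct restrictions to any $n$ points. Then, with probability at least $1-\delta/2$, all empirical means are within $O\big(\sqrt{(\log M+\log(1/\delta))/n}\big)$ of their expectations.

A transcript determines all the games, without further reference to the samples. Consider the functions $1_Cf$, where $C\in\mathcal C\cup\{\mathcal X\}$ and, for some transcript, $f$ is one of the following:

- the slope or intercept of $F_T^\tau/T$ in some pass;
- $v^+$ or $v^-$ for some pair of consecutive passes.

The formulas in Section 5 show that these functions are bounded by $34$ in absolute value. Each transcript gives $O(J^2)$ choices of $f$.

The value $f(x)$ depends only on the $k$ types in the transcript and on which of its $k$ sets contain $x$. By Sauer's lemma, $\mathcal C\cup\{\mathcal X\}$ has at most $(n+1)^d+1$ restrictions to $n$ points. Thus $\log M=O(k(d\log n+\log J))$. Applying the bound to both $P$ and $R$, with accuracy $\eta/2$, proves the lemma. ∎
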